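# A Sharp Noise Limit for Ordered Subspace Clustering with Small Penalties

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ordered Subspace Clustering (OSC) has been reported to withstand heavy noise. We find the limit of this robustness for its standard objective, which has no diagonal constraint, under high dimensional Gaussian noise and penalties that are small relative to the energy of a sample. Let $\rho$ be the ratio of the neighbour penalty to the sparsity penalty. If $\rho\ge3\sqrt2$ and the noise-to-signal ratio exceeds $2\sqrt2\rho-4$, the coefficient matrix is tridiagonal for every signal. For uniform random samples from separated subspaces of a fixed dimension $d\ge2$, the spectral embedding then converges to cosines of the time index, wherever the true boundaries lie. Below the same value the clustering error tends to zero, provided the ambient dimension grows and the relative penalties shrink at stated polynomial rates. For scenes that trace simple continuous curves in orthogonal subspaces, the cosine limit occurs at every positive noise level once $\rho>\sqrt2$, whereas ratios just below $\sqrt2$ give exact recovery.

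## 1 Introduction

Video, spectra and motion recordings are often modelled as sequences that stay in one low dimensional subspace for a while and then move to another. Since neighbouring samples usually share a label, one expects the order to help when the samples are noisy.

Tierney, Guo and Gao [1] built this idea into OSC. Given $X=[x_1,\dots,x_N]\in\mathbb R^{D\times N}$, the method solves

$$\min_{Z=[z_1,\dots,z_N]}\ \frac12\|X-XZ\|_F^2+\lambda_1\|Z\|_1+\lambda_2\sum_{j=1}^{N-1}\|z_{j+1}-z_j\|_2 \tag{1}$$

and applies Normalised Cuts to $W=|Z|+|Z|^T$. Their experiments use $\lambda_1=0.1$ and $\lambda_2=1$, and the advantage they report is greatest under heavy noise. Their theorems concern convergence of the solvers, and leave open how much noise a minimiser can tolerate.

This paper answers that question when the penalties are small relative to the energy of a sample. This is the situation if $\lambda_1$ and $\lambda_2$ are held fixed while $D$ grows, with fixed signal and noise power per coordinate. Write $\rho=\lambda_2/\lambda_1$, let $\nu$ be the ratio of noise energy to signal energy, and put

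$$\nu_*=2\sqrt2\,\rho-4 .$$

We prove three results in this regime.

1. For $\rho\ge3\sqrt2$ and $\nu>\nu_*$, OSC links each sample only to its two neighbours, whatever the signal (Theorem 1). With the ratio $\rho=10$ of [1] we have $\nu_*\approx24.3$. Above this level, the sign of the second eigenvector puts at least $42\%$ of any long sequence on each side.
2. The constant is sharp. For $\rho\ge3\sqrt2$, random samples from separated subspaces, and the growth conditions of Theorem 2, the embedding converges to the true segments when $\nu<\nu_*$. It converges to a limit that does not depend on them when $\nu>\nu_*$.
3. Slowly varying data can be harder for OSC. For the scenes of Theorem 3, every $\rho>\sqrt2$ gives the uninformative limit at every $\nu>0$.

For two clusters, the uninformative limit cuts the sequence in half. Its error therefore vanishes when the true segments have equal length, even if the data are pure noise.

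The results do not cover the optional constraint $\operatorname{diag}(Z)=0$. Nor do they cover penalties comparable to the sample energy, such as $\lambda_2=1$ on samples normalised to unit length.

## 2 Prior and Related Work

### 2.1 Noisy Subspace Clustering

OSC extends Sparse Subspace Clustering [2]. Sufficient conditions for that method to tolerate noise were given by Soltanolkotabi, Elhamifar and Candès [3] and by Wang and Xu [4]. Heckel and Bölcskei [5] analysed the simpler method of thresholding inner products. These works exclude self-representation and make no use of order, so they do not apply to (1). We know of no published noise threshold for OSC.

We borrow two ideas. High dimensional noise acts on a Gram matrix much like a multiple of the identity, an effect studied by El Karoui [6]. It turns each column of our problem into an elastic net. You, Li, Robinson and Vidal [7] described the support of an elastic net by spherical caps around an *oracle point*, and the vectors $v_j$ below play that role.

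### 2.2 Fused Penalties and Chain Graphs

The closest result in spirit is due to Bleakley and Vert [8]. For a single change in the mean, they find a critical noise level above which the first change point of the unweighted group fused lasso is displaced towards the middle of the sequence. Their estimator has neither self-representation nor a spectral step, and these two features produce the threshold found here.

That chain-like graphs yield trigonometric embeddings and can mislead spectral partitioning is well known [9, 10]. Our contribution is to determine when OSC produces such a graph, and to prove that it succeeds on the other side of the threshold.

## 3 Ordered Subspace Clustering with Noise

The observations are

$$x_j=\sqrt E\,\bigl(s_j+\sqrt{\nu/D}\;n_j\bigr),\qquad \|s_j\|\le1,\quad \nu>0,$$

where the $n_j$ are independent standard Gaussian vectors, independent of the signals $S=[s_1,\dots,s_N]$. Unmarked norms are Euclidean or operator norms. Let $\lambda_1,\lambda_2>0$ and define

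$$r=\frac{\rho}{\sqrt2},\qquad \epsilon=\frac{\lambda_1}{E},\qquad G=\frac{X^TX}{E},\qquad G_0=S^TS+\nu I,\qquad \delta=\max_{i,j}|(G-G_0)_{ij}| .$$

Thus $\nu_*=4r-4$. Asymptotic statements refer to $N\to\infty$ with $\rho$ and $\nu$ fixed and

$$\epsilon+\sqrt{(\log N)/D}\to0 . \tag{2}$$

Gaussian and chi-square tail bounds then give $\delta=O(\sqrt{(\log N)/D})$ with high probability, meaning with probability tending to one. Constants $c,C>0$ may depend on all fixed parameters.

The indices are divided into a fixed number $k\ge2$ of consecutive segments $I_1,\dots,I_k$, with $|I_a|/N\to q_a>0$. An index is *inner* if it is neither the first nor the last of its segment.

Let $\Delta$ be the diagonal matrix of row sums of $W$, and let $L=\Delta-W$. Following [11], the embedding $V$ is spanned by eigenvectors of $Lf=\mu\Delta f$ for the $k$ smallest eigenvalues. Labels are obtained by exact $k$-means on the rows of an orthonormal basis of $V$. The subspace clustering error (SCE) is the fraction of wrong labels under the best matching. All statements hold for every minimiser of (1) and every way of breaking ties.

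We write $\Pi_V$, $\Pi_{\rm seg}$ and $\Pi_{\cos}$ for the orthogonal projections onto $V$, onto the span of the segment indicators, and onto the span of

$$\bigl(\cos(\pi m(j-\tfrac12)/N)\bigr)_{j=1}^N,\qquad m=0,\dots,k-1 .$$

## 4 Solving the Objective Function

### 4.1 Separating the Columns

Write $z_j=e_j+\epsilon\xi_j$, let $\xi_{ij}$ be entry $i$ of $\xi_j$, and put $v_j=S\xi_j$. Define

$$b_j=r\sum_{i:\,|i-j|=1}(e_i-e_j),\qquad F_j(y)=\tfrac12y^TG_0y-\langle b_j,y\rangle+y_j+\sum_{i\ne j}|y_i| .$$

The function $F_j$ is strongly convex. Denote its minimiser by $\xi_j^0$ and put $v_j^0=S\xi_j^0$. Finally let

$$K=1+(2+3r)^2/\nu,\qquad \eta=K(\delta+6\rho\epsilon),\qquad \operatorname{soft}(t)=\operatorname{sign}(t)\,(|t|-1)_+ .$$

**Lemma 1.** *Suppose $K\epsilon\le1/4$ and $\eta\le1/2$. Every minimiser of (1) satisfies $\|\xi_j\|_1<K$ for all $j$, and there are numbers $|\zeta_{ij}|\le\eta$ such that*

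$$\begin{aligned}\nu\xi_{ij}&=\operatorname{soft}\bigl(b_{ij}-\langle s_i,v_j\rangle+\zeta_{ij}\bigr)\qquad(i\ne j),\\ \nu\xi_{jj}&=b_{jj}-1-\langle s_j,v_j\rangle+\zeta_{jj}.\end{aligned} \tag{3}$$

*The vector $\xi_j^0$ obeys the same norm bound and is characterised by (3) with $\zeta=0$. Moreover*

$$\nu\|\xi_j-\xi_j^0\|^2+\|v_j-v_j^0\|^2\le2K\eta . \tag{4}$$

*Proof.* First minimise (1) over the compact convex set on which $\|\xi_j\|_1\le K$ for all $j$. On this set $Z_{jj}>0$ and $z_{j+1}\ne z_j$. The unit vector $p_j$ along $z_{j+1}-z_j$ is within $3K\epsilon$ of $(e_{j+1}-e_j)/\sqrt2$.

Put $p_0=p_N=0$. The gradient in $z_j$ of the first and third terms of (1), divided by $\lambda_1$, is

$$G\xi_j+\rho(p_{j-1}-p_j)=G_0\xi_j-b_j-\zeta_j,\qquad \|\zeta_j\|_\infty\le\eta .$$

Fix $\zeta_j$ at its value at a constrained minimiser. The first order condition says that $\xi_j$ minimises $F_j(y)-\langle\zeta_j,y\rangle$ over $\|y\|_1\le K$. Comparing with $y=0$ and using $\|b_j\|\le3r$ gives

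$$\tfrac12\|\xi_j\|_1\le(2+3r)\|\xi_j\|-\tfrac\nu2\|\xi_j\|^2\le\frac{(2+3r)^2}{2\nu} .$$

So every constrained minimiser is interior, and hence is a global minimiser. The set of global minimisers is convex, so it lies entirely in the interior.

Equations (3) are the optimality conditions of $F_j(y)-\langle\zeta_j,y\rangle$. The same reasoning with $\zeta_j=0$ applies to $\xi_j^0$. Monotonicity of subgradients gives

$$(\xi_j-\xi_j^0)^TG_0(\xi_j-\xi_j^0)\le\langle\zeta_j,\xi_j-\xi_j^0\rangle\le2K\eta,$$

which is (4). ∎

By (3) and (4), for any fixed $c>0$ and all small enough $\eta$,

$$i\ne j\ \text{ and }\ |b_{ij}-\langle s_i,v_j^0\rangle|\le1-c\quad\Longrightarrow\quad\xi_{ij}=0 . \tag{5}$$

### 4.2 Local and Distant Coefficients

Let $T_j=\{j-1,j,j+1\}\cap\{1,\dots,N\}$. Put $\beta_j=b_{jj}-1$, and $\beta_i=r-1$ for the other $i\in T_j$. The *local candidate* is the unique vector $y$ supported on $T_j$ that solves

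$$\nu y_i+\langle s_i,v\rangle=\beta_i\quad(i\in T_j),\qquad v=Sy . \tag{6}$$

If $\|v\|\le1$ and the entries at the neighbours of $j$ are positive, then $y$ satisfies (3) with $\zeta=0$ and equals $\xi_j^0$.

**Lemma 2.** *Let $r\ge3$ and $\nu>\nu_*$, and put $\kappa=(4r-1)/(\nu+3)<1$. Then $\xi_j^0$ is the local candidate, $\|v_j^0\|\le\kappa$, and $|\nu\xi^0_{ij}-(r-1)|\le\kappa$ whenever $|i-j|=1$.*

*Proof.* Let $m=\|v\|$ in (6). It suffices to show $m\le\kappa$, so assume $m>0$. Put $t_i=\langle s_i,v\rangle/m\in[-1,1]$ and $m'=\min(m,1)$. Multiply (6) by $t_i$ and sum. Since every $|\beta_i|\ge2$, the function $|\beta_i|t-m't^2$ increases on $[0,1]$. Therefore

$$\nu m=\sum_{i\in T_j}(\beta_it_i-mt_i^2)\le\sum_{i\in T_j}(|\beta_i|-m')\le4r-1-3m' .$$

If $m\ge1$ this gives $\nu\le4r-4$, a contradiction. Hence $m'=m$ and $m\le\kappa$. ∎

The next bound holds for all $\rho$ and $\nu$.

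**Lemma 3.** *Suppose $\eta\to0$. Suppose also that for each fixed $\tau>0$, the number of signals within $\tau$ of $s_i$ tends to infinity uniformly in $i$. Then $\max_{i,j}|\langle s_i,v_j\rangle|\le1+o(1)$.*

*Proof.* We have $\|v_j\|\le K$. If $|\langle s_i,v_j\rangle|\ge1+2K\tau$, then (3) gives $\nu|\xi_{lj}|\ge K\tau-\eta$ for every $l\notin T_j$ with $\|s_l-s_i\|\le\tau$. For large $N$ this contradicts $\|\xi_j\|_1<K$. ∎

## 5 Segmentation

We next describe what the spectral step does to a graph that is nearly a chain.

**Lemma 4.** *Let $w_j=W_{j,j+1}/\epsilon$. Suppose that $\|\Delta-2I\|\to0$, that $\min_jw_j\ge c$, and that for a constant $\chi>0$*

$$\max_m\Bigl|\sum_{j\le m}(w_j^{-1}-\chi)\Bigr|=o(N) .$$

*Suppose also that the intervals $[i,l]$ with $l\ge i+2$ and $W_{il}>0$ together cover $o(N)$ indices. Then $\|\Pi_V-\Pi_{\cos}\|\to0$.*

*Proof.* Let $L_w$ be the Laplacian of the chain with weights $w_j$, and $L_1$ that with unit weights. Their pseudoinverses are given by

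$$L_w^+=\sum_jw_j^{-1}\phi_j\phi_j^T,\qquad \phi_j(i)=\mathbf 1\{i>j\}-\frac{N-j}{N} .$$

The sequences $j\mapsto\phi_j(i)\phi_j(l)$ are uniformly bounded and have uniformly bounded variation. Summation by parts shows that all entries of $L_w^+-\chi L_1^+$ are $o(N)$, so its norm is $o(N^2)$.

Let $B$ be the set of $o(N)$ chain edges covered by longer edges. In the positive semidefinite order, $L/\epsilon$ lies between $L_w$ and the Laplacian of a chain whose weights on $B$ have been sufficiently increased. Hence

$$L_w^+-\sum_{j\in B}w_j^{-1}\phi_j\phi_j^T\ \preceq\ \epsilon L^+\ \preceq\ L_w^+ .$$

It follows that $\|\epsilon L^+-\chi L_1^+\|=o(N^2)$.

The pseudoinverse of $\Delta^{-1/2}L\Delta^{-1/2}$ is $P\Delta^{1/2}L^+\Delta^{1/2}P$, where $P$ projects orthogonally to $\Delta^{1/2}\mathbf 1$. After multiplication by $\epsilon/(2\chi N^2)$, it differs from $L_1^+/N^2$ by $o(1)$. The latter matrix has the cosine vectors as eigenvectors, and its leading eigenvalues tend to the distinct numbers $(\pi m)^{-2}$, $m\ge1$. Its first $k-1$ eigenvectors are therefore stable under this perturbation. Multiplying by $\Delta^{-1/2}$ and adding the constant vector proves the claim. ∎

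**Lemma 5.** *If $\|\Pi_V-\Pi_{\rm seg}\|\to0$, then $\mathrm{SCE}\to0$. If $\|\Pi_V-\Pi_{\cos}\|\to0$, then $\mathrm{SCE}\to|q_1-\frac12|$ for $k=2$, and $\liminf\mathrm{SCE}\ge\max_aq_a-0.76$ for every $k$.*

*Proof.* As in [12], the $k$-means cost of a partition with indicator projection $\Pi$ is

$$k-\operatorname{tr}(\Pi_V\Pi)=\tfrac12\|\Pi_V-\Pi\|_F^2 .$$

In the first case the optimal $\Pi$ satisfies $\|\Pi-\Pi_{\rm seg}\|\to0$. Each segment then differs by $o(N)$ indices from a union of clusters. There are $k$ clusters and $k$ segments of linear size, so they match.

In the second case the optimal partition maximises $\operatorname{tr}(\Pi_{\cos}\Pi)$ up to $o(1)$. For $k=2$ and a cluster of size $xN$, this trace is at most

$$1+\frac{2\sin^2\pi x}{\pi^2x(1-x)}+o(1)\le1+\frac{8}{\pi^2}\sin\pi x+o(1),$$

because $\sin\pi x\le4x(1-x)$. The split into halves attains $1+8/\pi^2$ in the limit. So $x\to1/2$, and strict monotonicity of the cosine forces the clusters to be the two halves, up to $o(N)$ indices.

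For general $k$, equal intervals give the limiting trace

$$1+\sum_{m=1}^{k-1}\frac{\sin^2(\pi m/2k)}{(\pi m/2k)^2}\ \ge\ 1+(k-1)\Bigl(1-\frac{\pi^2}{36}\Bigr),$$

where we used $\sin^2t/t^2\ge1-t^2/3$. The entries of $\Pi_{\cos}$ are at most $(2k-1)/N$, so a cluster of size $xN$ contributes at most $\min\{1,(2k-1)x\}$ to the trace. The largest cluster therefore has

$$1-x\ge\frac{0.72(k-1)}{2k-1}-o(1)\ge0.24-o(1) .$$

Comparing it with the largest segment finishes the proof. ∎

Our first theorem is deterministic and allows any dependence between the signals.

**Theorem 1.** *Let $\rho\ge3\sqrt2$ and $\nu>2\sqrt2\rho-4$. There is $\eta_0>0$, depending only on $\rho$ and $\nu$, such that the following hold whenever $\epsilon+\delta\le\eta_0$, for any $N\ge2$ signals of norm at most one.*

*(a) Every minimiser of (1) is tridiagonal, and $(r-2)\epsilon/\nu\le Z_{ij}\le r\epsilon/\nu$ for $|i-j|=1$.*

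*(b) The second eigenvector of $Lf=\mu\Delta f$ has at least $\frac N2\sqrt{1-2/r}-2$ entries of each sign.*

*Proof.* Part (a) follows from Lemma 2, (4) and (5), since $\kappa<1$.

Let $\Lambda$ be the ratio of the largest to the smallest chain weight, multiplied by the corresponding ratio of degrees. The degrees are $2+O(\epsilon)$, so for small $\eta_0$ the same facts give $\Lambda\le r/(r-2)$.

Let $f$ be the second eigenvector and $\mu$ its eigenvalue. By the min-max principle,

$$\mu\le4\sin^2\Bigl(\frac{\pi}{2N}\Bigr)\frac{\max_jW_{j,j+1}}{\min_j\Delta_{jj}} .$$

Let $f_+$ be the positive part of $f$, supported on $m$ indices, where $0<m<N$. Then $f_+^TLf_+\le f_+^TLf=\mu f_+^T\Delta f_+$.

Each run of the support has length at most $m$ and is adjacent to a zero of $f_+$. The smallest eigenvalue of a unit chain with one free and one fixed end gives

$$f_+^TL_1f_+\ge4\sin^2\Bigl(\frac{\pi}{4m+2}\Bigr)\|f_+\|^2 .$$

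Thus $\sin(\pi/(4m+2))\le\sqrt\Lambda\,\pi/(2N)$. Since $1/\sin t\le1/t+1$ on $(0,\pi/2]$, we obtain $m\ge N/(2\sqrt\Lambda)-2$. The same argument applies to $-f$. ∎

## 6 Synthetic Subspace Segmentation

Fix $d\ge2$ and $\alpha<1$. Let $\mathcal S_1,\dots,\mathcal S_k$ be $d$-dimensional subspaces such that $|\langle s,s'\rangle|\le\alpha$ for unit vectors in different subspaces. In the *random model* the signals are independent, and $s_j$ is uniform on the unit sphere of $\mathcal S_a$ for $j\in I_a$.

Under (2) this model is easy at every fixed noise level. In the spirit of [5], join $i\ne j$ when $|G_{ij}|>(1+\alpha)/2$. With high probability there are no edges between segments, and each segment is connected because its signals become dense in a sphere. Any failure of OSC here is therefore due to the method.

The next three lemmas assume $r\ge3$, $\nu<\nu_*$ and

$$\epsilon+\sqrt{(\log N)/D}=o(N^{-\gamma}),\qquad \gamma=\frac2{d+1} . \tag{7}$$

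Their conclusions hold with high probability. We write

$$Q(f)=f^TLf/\epsilon=\sum_{i\ne j}|\xi_{ij}|(f_i-f_j)^2 .$$

**Lemma 6.** *We have $\xi_{ij}\ge1/(2\nu)$ whenever $|i-j|=1$. If $j\in I_a$ is inner, both $\xi_j^0$ and $\xi_j$ are supported in $I_a$.*

*Proof.* Every cap of fixed radius contains $\Omega(N)$ signals, so Lemma 3 applies. Then (3) gives $\nu\xi_{ij}\ge r-2-o(1)$ for neighbours.

For inner $j$, minimise $F_j$ over vectors supported in $I_a$, and let $v\in\mathcal S_a$ be the image of the minimiser under $S$. The norm bound of Lemma 1 and the argument of Lemma 3 apply to this restricted problem. As the signals become dense in the sphere, $\|v\|\le1+o(1)$. Hence $|\langle s_i,v\rangle|\le\alpha+o(1)$ for $i\notin I_a$. The restricted minimiser is therefore $\xi_j^0$, and (5) applies. ∎

Fix a segment $I_a$ and divide it into consecutive triples, leaving at most two samples over. Call a triple with middle index $j$ *alternating* if both $\|s_{j\pm1}+s_j\|\le\tau$. Put $\theta=\omega N^{-1/(d+1)}$. The small constants $\tau$ and $\omega$ are chosen in the next proof.

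Since $N\theta^{d-1}$ grows as a power of $N$, Chernoff bounds and a union bound over a net give two facts about balls centred on the sphere of $\mathcal S_a$. Every ball of radius $\theta/4$ contains a signal. Every ball of radius $2\theta$ contains at most $CN\theta^{d-1}$ signals of the segment, with $C$ independent of $\omega$.

Choose a maximal $\theta/4$-separated subset of the segment's signals, by a rule that ignores their order, and call its members *hubs*. There are $O(N^{1-\gamma})$ hubs, and every point of the sphere is within $\theta/2$ of one. For an alternating triple, let $h(j)$ be the index of the hub nearest to the direction of $v_j^0$.

**Lemma 7.** *For suitable $\tau$ and $\omega$, every $f\in\mathbb R^N$ satisfies*

$$\sum_{j\ \mathrm{alternating}}(f_j-f_{h(j)})^2\le CN^\gamma Q(f) .$$

*Proof.* Let $j$ be the middle of an alternating triple. Put $y=-\langle s_j,v_j\rangle$ and $M_j=\sum_{i\notin T_j}|\xi_{ij}|$. By Lemma 3, $|y|\le1+o(1)$. Up to errors $O(\tau)+o(1)$, equations (3) give

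$$\nu\xi_{j\pm1,j}=r-1-y,\qquad \nu\xi_{jj}=-2r-1+y .$$

Substituting into $y=-\sum_i\xi_{ij}\langle s_i,s_j\rangle$ yields

$$M_j\ge\frac{4r-1-3y}{\nu}-y-O(\tau)-o(1)\ge\frac{\nu_*}{\nu}-1-O(\tau)-o(1) .$$

Because $\nu<\nu_*$, we can fix $\tau$ so that $M_j\ge c_0>0$.

Let $u$ be the projection of $v_j$ on $\mathcal S_a$. By (7), $\eta=o(\theta^2)$. Suppose that $\|u\|\le1+\theta^2$. By (3) and Lemma 6, every term of $M_j$ is then at most $2\theta^2/\nu$, and it vanishes unless $s_i$ is within $2\theta$ of $\pm u/\|u\|$. This gives $M_j\le CN\theta^{d+1}=C\omega^{d+1}$, a contradiction once $\omega$ is fixed small enough. Hence $\|u\|>1+\theta^2$.

By (4), $\|u-v_j^0\|=o(\theta)$. So $s_{h(j)}$ is within $\theta$ of $u/\|u\|$, and

$$\langle s_{h(j)},v_j\rangle\ge(1+\theta^2)(1-\theta^2/2)\ge1+\theta^2/3 .$$

If $h(j)\notin T_j$, then (3) gives $|\xi_{h(j),j}|\ge\theta^2/(4\nu)$. Lemma 6 gives this bound when $|h(j)-j|=1$, and terms with $h(j)=j$ vanish. Summing over $j$ proves the claim. ∎

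The hub links join samples that are similar in space, while the chain joins samples that are close in time. Together they connect each segment well.

**Lemma 8.** *For every segment $I_a$ and every $f\in\mathbb R^N$,*

$$\min_t\sum_{i\in I_a}(f_i-t)^2\le CN^\gamma(\log N)\,Q(f) .$$

*Proof.* Condition on the leftover signals and on the collection of triples, retaining the order within each triple but not the order between triples. By the proof of Lemma 6, $v_j^0$ depends only on the triple at $j$ and on the set of signals in the segment. The hub of each alternating triple is therefore fixed by the conditioning, while the order of the triples is uniformly random.

There are $\Omega(N)$ alternating triples and $O(N^{1-\gamma})$ hubs. Discard the hubs assigned fewer than $cN^\gamma$ triples, together with those triples. For small $c$, there remain $M=\Omega(N)$ triples. List their middle indices as $j_1<\dots<j_M$. Their positions form a uniform subset of positive density, so with high probability all gaps, including those to the ends of the segment, are $O(\log N)$.

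Form a multigraph on the remaining hubs by joining $h(j_l)$ to $h(j_{l+1})$ for each $l$. Weight each hub by its number of triples. A set of hubs of total weight $m\le M/2$ occupies a uniform $m$-subset of $\{1,\dots,M\}$. A subset is determined by the starts and lengths of its runs. With $p=m/20$, the probability of at most $p$ runs is therefore at most

$$\frac{(eM/p)^p(em/p)^p}{(M/m)^m}\le\bigl[(20e)^{1/10}\,2^{-19/20}\bigr]^m\le e^{-m/4} .$$

There are at most $N^l$ sets of $l$ hubs, and each has weight at least $clN^\gamma$. By a union bound, with high probability every set of weight $m\le M/2$ is left by at least $m/20$ edges.

We use Cheeger's inequality [13] in the following form. Suppose each vertex $h$ has weight $m_h$ and degree at most $2m_h$, and each set of at most half the total weight is left by at least $\varphi$ times its weight in edges. Then

$$\min_t\sum_hm_h(f_h-t)^2\le4\varphi^{-2}\sum_{\{h,h'\}\text{ an edge}}(f_h-f_{h'})^2 .$$

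Apply this with $\varphi=1/20$. For some $t$,

$$\sum_l(f_{j_l}-t)^2\le C\sum_l(f_{j_l}-f_{h(j_l)})^2+C\sum_l(f_{j_{l+1}}-f_{j_l})^2\le CN^\gamma Q(f) .$$

The last step uses Lemma 7 for the first sum. For the second it uses Lemma 6 and Cauchy–Schwarz along gaps of length $O(\log N)$. Comparing each index of $I_a$ with the nearest $j_l$ in the same way gives

$$\sum_{i\in I_a}(f_i-t)^2\le C(\log N)^2Q(f)+C(\log N)\sum_l(f_{j_l}-t)^2,$$

and the lemma follows. ∎

**Theorem 2.** *Consider the random model with fixed $\rho\ge3\sqrt2$.*

*(a) If $0<\nu<2\sqrt2\rho-4$ and (7) holds, then $\|\Pi_V-\Pi_{\rm seg}\|\to0$ and $\mathrm{SCE}\to0$ in probability.*

*(b) If $\nu>2\sqrt2\rho-4$ and (2) holds, then $\|\Pi_V-\Pi_{\cos}\|\to0$ in probability. In particular $\mathrm{SCE}\to|q_1-\frac12|$ for $k=2$. The same limits hold if all signals are replaced by zero.*

*Proof.* For (a), Lemma 6 shows that at most $2k$ columns have entries outside their own segment, and each has $\|\xi_j\|_1<K$. So $Q(f)\le C\|f\|^2/N$ whenever $f$ is constant on each segment. As $\Delta\succeq I$, the min-max principle gives $Q(f)\le Cf^T\Delta f/N$ for all $f\in V$. Also

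$$f^T\Delta f=\sum_{i,j}|Z_{ij}|(f_i^2+f_j^2)\le3(1+K\epsilon)\|f\|^2+2\epsilon Q(f) .$$

Hence $Q(f)\le C\|f\|^2/N$ on $V$. By Lemma 8,

$$\|f-\Pi_{\rm seg}f\|^2\le CN^{\gamma-1}(\log N)\|f\|^2=o(\|f\|^2)\qquad(f\in V) .$$

Both spaces have dimension $k$, so the difference of their projections tends to zero. Lemma 5 completes (a).

For (b), $W$ is tridiagonal by Theorem 1, and its degrees are $2+O(\epsilon)$. By (4), $w_j=c_j+o(1)$ uniformly, where $c_j=\xi^0_{j+1,j}+\xi^0_{j,j+1}$. By Lemma 2, the $c_j$ are bounded above and away from zero. Apart from $O(k)$ indices, $c_j$ is a fixed function of the Gram matrix of four signals $s_{j-1},\dots,s_{j+2}$ from one segment. Its distribution is the same in every segment.

Hoeffding's inequality, applied to each residue class modulo four, verifies the hypothesis of Lemma 4 with $\chi=\mathbb E[1/c_j]$. Lemmas 4 and 5 give the result. When all signals vanish, $c_j=2(r-1)/\nu$ and the same lemmas apply. ∎

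For fixed penalties and $E$ proportional to $D$, condition (7) reads $D\gg N^{4/(d+1)}\log N$. It allows $D=N$ when $d=4$, the subspace dimension of the synthetic data in [1].

## 7 Video Scene Segmentation

Success in Theorem 2 came from triples in which the signal changes sharply. We now consider data for which neighbouring signals are almost equal.

In the *scene model* the subspaces are mutually orthogonal. The $i$th signal of segment $a$ is $g_a(i/|I_a|)$. Here $g_a$ is a fixed continuous curve from $[0,1]$ to the unit sphere of $\mathbb R^d$, embedded isometrically in $\mathcal S_a$. We assume the curve is simple up to sign, meaning $g_a(t)\ne\pm g_a(t')$ for $t\ne t'$. A quarter circle is an example.

**Theorem 3.** *Consider the scene model under (2), with any fixed $\nu>0$. Put $\rho_0=\sqrt2\,\nu/(\nu+3)$.*

*(a) If $0<\rho<\rho_0$, then with high probability all but $o(N)$ samples have no edge to another sample.*

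*(b) If $\rho_0<\rho<\sqrt2$, then with high probability the components of $W$ are exactly the scenes, and $\mathrm{SCE}=0$.*

*(c) If $\rho>\sqrt2$, then $\|\Pi_V-\Pi_{\cos}\|\to0$ in probability. In particular $\mathrm{SCE}\to|q_1-\frac12|$ for $k=2$.*

*Proof.* We begin with inner columns, where $s_{j\pm1}=s_j+o(1)$ uniformly. The numbers $\beta_i$ sum to $-3$, so the local candidate has

$$v=-\frac{3s_j}{\nu+3}+o(1),\qquad \nu y_{j\pm1}=r-\frac{\nu}{\nu+3}+o(1) . \tag{8}$$

If $\rho>\rho_0$, it equals $\xi_j^0$. By (4) and (5), $\xi_j$ is then supported on $T_j$, and its entries at $j\pm1$ also satisfy (8).

If $\rho<\rho_0$, then $r+(2r+1)/(\nu+1)<1$. In this case (3) shows that $\xi_j^0=-\frac{2r+1}{\nu+1}e_j$, and (5) shows that $\xi_j$ is supported on $\{j\}$.

Now let $j$ be one of the $2k$ remaining indices. Fix a segment $I_a$ and put $u=\sum_{i\in I_a}\xi_{ij}s_i$. Orthogonality and (3) give

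$$\xi_{ij}\langle s_i,u\rangle\le-(1-|b_{ij}|-\eta)\,|\xi_{ij}|\qquad(i\in I_a,\ i\ne j) . \tag{9}$$

Suppose that $I_a$ misses $T_j$, or that $r<1$ and $j\notin I_a$. Summing (9) gives $\|u\|^2\le-c\sum_{i\in I_a}|\xi_{ij}|$, so all these entries vanish. Thus there are no edges between scenes when $r<1$. Together with (8), this proves (b).

If $I_a$ meets $T_j$, the signals indexed by $I_a\cap T_j$ are within $o(1)$ of an endpoint $g$ of the curve $g_a$. Write $u=tg+u_\perp$ with $u_\perp\perp g$. Lemma 3 gives $|t|\le1+o(1)$. By (9),

$$\|u_\perp\|^2=\sum_{i\in I_a}\xi_{ij}\langle s_i,u_\perp\rangle\le o(1)+(|t|-1+\eta)\sum_{i\in I_a\setminus T_j}|\xi_{ij}|\le o(1) .$$

For fixed $\tau>0$, simplicity of the curve and compactness give $|\langle s_i,g\rangle|\le1-c(\tau)$ whenever $|i-j|\ge\tau N$. For such $i\in I_a$, equation (3) forces $\xi_{ij}=0$. Each of the $2k$ remaining columns is therefore supported within $o(N)$ of its own index. This proves (a).

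Finally let $r>1$, and let $j$ be the last index of $I_a$ with $a<k$. The function $F_j$ separates over the segments. Its part on $I_{a+1}$ is

$$\tfrac\nu2\|y\|^2+\tfrac12\|Sy\|^2+\|y\|_1-ry_{j+1} .$$

This is at least $-ry_{j+1}$, and a multiple of $e_{j+1}$ attains the value $-(r-1)^2/(2\nu+2)$. Hence

$$\xi^0_{j+1,j}\ge\frac{(r-1)^2}{2r(\nu+1)} .$$

By (4) and (8), all chain weights $w_j$ are bounded away from zero, and all but $O(k)$ tend uniformly to one constant. The longer edges cover $o(N)$ indices, and the degrees are $2+O(\epsilon)$. Lemmas 4 and 5 prove (c). ∎

## 8 Conclusion

With small penalties and no diagonal constraint, the noise tolerance of OSC is governed by the ratio $\rho=\lambda_2/\lambda_1$. For $\rho\ge3\sqrt2$ in the random model, the limit is exactly $2\sqrt2\rho-4$, and it does not improve with more samples or more coordinates. For slowly varying orthogonal scenes, ratios just below $\sqrt2$ give exact recovery, while every larger ratio than $\sqrt2$ gives an embedding that ignores the boundaries.

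There is also a lesson for evaluation. The synthetic and semi-synthetic tests in [1] use segments of equal length. Our theorems do not determine the outcome of those finite experiments, but Theorem 2 shows that a test with two equal segments can be passed on pure noise. Robustness should therefore also be measured with unequal segments.

The critical values themselves, the random model with $\rho<3\sqrt2$, the diagonally constrained objective, and penalties comparable to the sample energy remain open.

## References

[1] S. Tierney, Y. Guo, J. Gao, Segmentation of subspaces in sequential data, arXiv:1504.04090, 2015.

[2] E. Elhamifar, R. Vidal, Sparse subspace clustering: algorithm, theory, and applications, IEEE Trans. Pattern Anal. Mach. Intell. 35 (2013).

[3] M. Soltanolkotabi, E. Elhamifar, E. J. Candès, Robust subspace clustering, Ann. Statist. 42 (2014).

[4] Y.-X. Wang, H. Xu, Noisy sparse subspace clustering, J. Mach. Learn. Res. 17 (2016).

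[5] R. Heckel, H. Bölcskei, Robust subspace clustering via thresholding, IEEE Trans. Inform. Theory 61 (2015).

[6] N. El Karoui, On information plus noise kernel random matrices, Ann. Statist. 38 (2010).

[7] C. You, C.-G. Li, D. P. Robinson, R. Vidal, Oracle based active set algorithm for scalable elastic net subspace clustering, CVPR, 2016.

[8] K. Bleakley, J.-P. Vert, The group fused Lasso for multiple change-point detection, arXiv:1106.4199, 2011.

[9] P. Diaconis, S. Goel, S. Holmes, Horseshoes in multidimensional scaling and local kernel methods, Ann. Appl. Stat. 2 (2008).

[10] S. Guattery, G. L. Miller, On the quality of spectral separators, SIAM J. Matrix Anal. Appl. 19 (1998).

[11] J. Shi, J. Malik, Normalized cuts and image segmentation, IEEE Trans. Pattern Anal. Mach. Intell. 22 (2000).

[12] F. R. Bach, M. I. Jordan, Learning spectral clustering, NIPS, 2003.

[13] A. Sinclair, M. Jerrum, Approximate counting, uniform generation and rapidly mixing Markov chains, Inform. and Comput. 82 (1989).
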